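\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ESPREV}{\textsc{EspRev}}
\newcommand{\OPT}{\textsc{MyeRev}}
\newcommand{\LAD}{\textsc{LadRev}}
\newcommand{\asp}{\textsc{ASP}}
\newcommand{\esp}{\textsc{ESP}}
\newcommand{\lsp}{\textsc{LSP}}
\newcommand{\spm}{\textsc{SPM}}

\begin{document}
\title{Competition Complexity of Second Price Auctions with Personalized Reserves against the Revenue Optimal Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many buyers does the second price auction with eager personalized reserves (\esp) need in order to earn the \emph{entire} revenue that the optimal auction earns from $n$ buyers? For regular i.i.d.\ values, $n$ buyers are enough. Without regularity, Ma and Sivan showed that $n$ buyers can leave \esp\ below a $0.778$ fraction of the optimum. We determine how much competition makes up for this loss when the reserves may depend on the value distributions. For a single item and arbitrary i.i.d.\ values, the number of buyers needed is $(\lambda^*+o(1))n$, where $\lambda^*$ is given by a one-dimensional recursion and satisfies $2.1596<\lambda^*\le 2.16$. Moreover, $\lceil\lambda^*n\rceil+1$ buyers suffice for every $n$. For arbitrary independent, non-identical values, three copies of each buyer suffice and two do not, and the positive result extends to matroid constraints. In contrast, with an anonymous reserve, lazy reserves or sequential posted prices, no fixed number of i.i.d.\ buyers matches the optimal auction with two buyers on every distribution.
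\end{abstract}

\section{Introduction}
A seller who runs a simple auction in place of the optimal auction of \citet{M81} gives up revenue. One can measure the loss by the fraction of the optimal revenue \OPT\ that remains, or by the number of buyers who must be recruited to recover it. The second measure, the competition complexity, goes back to \citet{BK96}: for regular i.i.d.\ values, the second price auction with $n+1$ buyers earns at least \OPT\ with $n$ buyers. Once symmetry or regularity is dropped, the known comparisons with \OPT\ are approximate:
\begin{itemize}
\item for non-identical regular distributions, \citet{HR09} show that the second price auction with two copies of each buyer earns half of \OPT, and that it can earn as little as $\frac34$ of it; \citet{FLR19} obtain a constant fraction from one well-chosen duplicate;
\item for mixtures of regular distributions, \citet{SS13} obtain half of \OPT\ from one extra buyer per component, and \citet{FJ24} obtain a constant fraction from one duplicate under a relaxation of regularity;
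\item for general i.i.d.\ distributions, \citet{BCDV24} show, in the language of prophet inequalities, that a sequential posted price mechanism (\spm) needs $\Theta(n\log\log\frac1\eps)$ buyers to come within a factor $1+\eps$ of \OPT, and that no finite number works for $\eps=0$.
\end{itemize}

We ask the same question of second price auctions with personalized reserves, which come in two forms \citep{PPV16}. The eager form (\esp) discards the buyers who bid below their reserves and sells to the highest survivor, at the larger of his reserve and the second highest surviving bid. The lazy form (\lsp) only considers selling to the highest bidder overall, at the larger of his reserve and the second highest bid. With equal reserves, both become the auction with an anonymous reserve (\asp).

The fraction of \OPT\ that \esp\ earns has been studied closely. It is at least that of \spm\ \citep{CHMS10}, and hence at least $0.745$ for i.i.d.\ buyers \citep{CFHOV17}. For non-identical buyers see \citet{BGPPS21} and the recent order-selection bound of \citet{PT26}. \citet{MS19} gave an irregular i.i.d.\ example in which the fraction is below $0.778$. They concluded that the ability to discriminate between buyers, which \esp\ shares with \spm, matters much more than the ability to consider buyers simultaneously. To our knowledge, it has not been asked whether a bounded amount of extra competition lets \esp\ recover all of \OPT.

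\paragraph{Our results.} It does, for all distributions, and we find the amount. Unlike the auction of Bulow and Klemperer, ours uses the distributions to set its reserves.

For a single item, let $m(n)$ be the least number of i.i.d.\ buyers with which \esp\ earns at least the $n$-buyer optimal revenue on every distribution. Theorem~\ref{thm:iid} shows that
\[
m(n)\le\lceil\lambda^*n\rceil+1\ \text{ for all $n$},\qquad \lim_{n\to\infty}\frac{m(n)}{n}=\lambda^*,\qquad 2.1596<\lambda^*\le2.16,
\]
where $\lambda^*$ is defined in~\eqref{eq:lambda}. For independent but non-identical buyers, Theorem~\ref{thm:three} shows that \esp\ with three copies of each buyer earns at least \OPT. This theorem also holds for $k$ identical units, and for any matroid constraint when at most one copy of each buyer may be served. For a single item it holds in a stronger form: with randomly drawn reserves, the revenue of \esp\ stochastically dominates that of the benchmark auction.

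\paragraph{Tightness of three copies.} Since $\lambda^*>2$, two copies are not enough, even for one item and i.i.d.\ buyers. The example of \citet{MS19} cannot reveal this. It has two positive values, and for such a distribution it suffices to give $n$ buyers the high reserve and $n$ buyers the low one. The obstruction appears with three positive values.

\paragraph{Techniques.} We compare the auctions one price level at a time. This method, and the use of the optimal auction's thresholds against resampled opponents as reserves, come from \citet{BGPPS21}. The model with duplicated buyers is from \citet{HR09}. The telescoping step in Lemma~\ref{lem:expect} is familiar from correlation gap arguments \citep{CCPV11,Yan11}. Our lower bound uses the large-market scaling of \citet{MS19} with any number of values, and the recursion for $\lambda^*$ plays the role that the recursion of \citet{HK82} plays for posted prices.

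\paragraph{Discrimination and simultaneity are complements.} Theorem~\ref{thm:neither} gives, for every $m$, one distribution on which \asp, \lsp\ and \spm\ with $m$ i.i.d.\ buyers all earn less than the optimal auction with two buyers. (The claim for \spm\ is a revenue form of the impossibility result of \citet{BCDV24}.) Six buyers always suffice for \esp. So although simultaneity adds little to the worst-case approximation factor for i.i.d.\ buyers, it takes the competition complexity from infinite to linear. We leave open whether two copies suffice when the buyers are non-identical but regular.

\section{Upper bound on the number of copies ESP needs}
Values are nonnegative and independent. In a \emph{threshold auction}, buyer $i$ faces a threshold $\tau_i(v_{-i})\in[0,\infty]$. He wins if $v_i>\tau_i$, loses if $v_i<\tau_i$, and pays $\tau_i$ if he wins; the set of winners must be feasible. We let \OPT\ be the supremum of the expected revenue of threshold auctions. By \citet{M81}, randomized and Bayesian incentive compatible mechanisms earn no more.

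We let \ESPREV\ be the supremum of the expected revenue of \esp\ over deterministic reserves in $[0,\infty]$. Reserves drawn at random, independently of the values, earn at most \ESPREV, so we use them freely. For a single item and $t>0$,
\begin{equation}\label{eq:level}
\text{\esp\ earns at least $t$}\iff
\begin{array}{l}\text{some survivor has a reserve of at least $t$, or}\\ \text{two survivors have values of at least $t$.}\end{array}
\end{equation}
Indeed, a survivor with a reserve of at least $t$ either wins and pays at least $t$, or forces the winner to do so. In particular, the revenue is nondecreasing in the values.

Now let the feasible sets of the original buyers $[n]$ form a matroid. The \emph{tripled market} has buyers $[n]\times\{1,2,3\}$ with independent values, where $(i,c)$ has the distribution of buyer $i$. We call $[n]\times\{c\}$ layer $c$. The feasible sets of the tripled market may form any matroid that agrees with the original one on each layer and is invariant under exchanging two copies of the same buyer. This covers a single item, $k$ identical units, and any matroid whose copies are parallel elements. Let $\rho$ be its rank function, and write $\rho(X\mid Y)=\rho(X\cup Y)-\rho(Y)$.

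In this setting \esp\ serves a maximum-value basis of the survivors and charges each winner the larger of his reserve and his VCG payment. The VCG payment of a winner $e$ is the largest $s$ such that the other survivors of value at least $s$ span $e$, or $0$ if there is no such $s$.

\paragraph{The reserves.} Fix a threshold auction $\mathcal M$ for the original market. Layers 1 and 2 get reserve $0$. For each $i$, independently, draw a fresh profile $\tilde v^{(i)}_{-i}$ of opponents and give $(i,3)$ the reserve $\tau_i(\tilde v^{(i)}_{-i})$.

Fix $t>0$, and let $a_i$ be the probability that buyer $i$ wins and pays at least $t$ in $\mathcal M$. For $c=1,2$, let $W_c$ be the set of buyers who would win and pay at least $t$ if $\mathcal M$ were run on layer $c$ alone. Let $A$ be the set of buyers $(i,3)$ who would win and pay at least $t$ in $\mathcal M$ against $\tilde v^{(i)}_{-i}$. The random sets $W_1,W_2,A$ are mutually independent, and $A$ contains each $(i,3)$ independently with probability $a_i$. All members of these sets survive and have values of at least $t$. Members of $A$ also have reserves of at least $t$.

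For a single item the argument is now immediate. With $a=\sum_i a_i$, \eqref{eq:level} shows that \esp\ earns less than $t$ with probability at most $(1-a^2)e^{-a}\le1-a$. The next two lemmas handle matroids. Let $N_t$ be the number of winners of \esp\ who pay at least $t$.

\begin{lemma}\label{lem:count}
In every realization, $N_t\ge\rho(A\cup W_1)+\rho(A\cup W_2)-\rho(A\cup W_1\cup W_2)$.
\end{lemma}
\begin{proof}
Let $U$ be the set of survivors with value at least $t$. The winners in $U$ form a basis of $U$. Let $C$ be the set of those among them who pay less than $t$. Then $C\cap A=\emptyset$, and no $e\in C$ is spanned by $U\setminus\{e\}$. Hence $\rho(X)=\rho(X\setminus C)+|X\cap C|$ for every $X\subseteq U$. In particular, $N_t=\rho(U)-|C|=\rho(U\setminus C)$.

Put $X_c=A\cup W_c$. Since $X_1\cap X_2=A$ is disjoint from $C$,
\begin{align*}
\rho(X_1)+\rho(X_2)-\rho(X_1\cup X_2)
&=\rho(X_1\setminus C)+\rho(X_2\setminus C)-\rho\big((X_1\cup X_2)\setminus C\big)\\
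&\le\rho(X_1\setminus C)\le\rho(U\setminus C).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:expect}
$\E\,\rho(W_1\mid A\cup W_2)\le\E\,\rho(A\mid W_1)$.
\end{lemma}
\begin{proof}
Let $A_{<i}=\{(j,3)\in A:j<i\}$. Then
\begin{align*}
\E\,\rho(W_1\mid A\cup W_2)
&\le\sum_i a_i\,\E\,\rho\big(\{(i,1)\}\mid A\cup W_2\big)
\le\sum_i a_i\,\E\,\rho\big(\{(i,1)\}\mid A_{<i}\cup W_2\big)\\
&=\sum_i a_i\,\E\,\rho\big(\{(i,3)\}\mid A_{<i}\cup W_2\big)
=\E\,\rho(A\mid W_2).
\end{align*}
Both inequalities use submodularity, and the first also uses that $W_1$ is independent of $(A,W_2)$. The first equality holds because exchanging $(i,1)$ and $(i,3)$ fixes $A_{<i}\cup W_2$. The second is a telescoping sum, since the event $(i,3)\in A$ is independent of $(A_{<i},W_2)$. Finally, exchanging layers 1 and 2 gives $\E\,\rho(A\mid W_2)=\E\,\rho(A\mid W_1)$.
\end{proof}

\begin{theorem}\label{thm:three}
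For arbitrary independent value distributions and any matroid, \ESPREV\ in the tripled market is at least \OPT\ in the original market. For a single item and any threshold auction $\mathcal M$, the revenue of \esp\ with the random reserves above first-order stochastically dominates the revenue of $\mathcal M$.
\end{theorem}
\begin{proof}
The set $W_1$ is feasible, so the bound in Lemma~\ref{lem:count} equals $|W_1|+\rho(A\mid W_1)-\rho(W_1\mid A\cup W_2)$. By Lemma~\ref{lem:expect}, $\E N_t\ge\E|W_1|=\sum_i a_i$. For a single item, this is the claimed dominance. In general, the reserves do not depend on $t$, and integrating over $t>0$ turns the two sides into the expected revenues of \esp\ and $\mathcal M$. Taking the supremum over $\mathcal M$ finishes the proof.
\end{proof}

\section{Tight bound on the number of i.i.d.\ buyers ESP needs}
From now on there is one item and the values are i.i.d.\ from a distribution $F$. We write $\OPT(n,F)$ and $\ESPREV(m,F)$ for the revenues with $n$ and $m$ buyers. Both of our bounds rest on the following family.

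\begin{example}[Ladders]\label{ex:ladder}
A \emph{ladder} is a distribution $G$ on values $t_1>\dots>t_K>t_{K+1}=0$ whose quantiles $u_j=\Pr[v\ge t_j]$ satisfy $0<u_1<\dots<u_K\le1$. Put $d_j=t_j-t_{j+1}$. The \emph{ladder auction} rounds bids down to these values and sells to a buyer with the highest positive rounded bid. It breaks ties by a uniformly random priority order and charges the winner his lowest winning bid. Let $\LAD(n,G)$ be its expected revenue with $n$ buyers. Clearly $\LAD(n,G)\le\OPT(n,G)$.
\end{example}

\begin{lemma}\label{lem:ladder}
\emph{(a)} The ladder auction earns less than $t_j$ with probability $T_j$, where $T_K=(1-u_K)^n$ and
\[
T_j=(1-u_j)^n+u_j\,\frac{(1-u_j)^n-(1-u_{j+1})^n}{u_{j+1}-u_j}\qquad(j<K).
\]
Hence $\LAD(n,G)=\sum_{j=1}^K d_j(1-T_j)$.

\emph{(b)} If $\ESPREV(m,G)\ge\LAD(n,G)$ for every ladder $G$, then $\ESPREV(m,F)\ge\OPT(n,F)$ for every distribution $F$.
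\end{lemma}
\begin{proof}
(a) The case $j=K$ is clear. For $j<K$, the revenue is below $t_j$ exactly when no value reaches $t_j$, or some buyer with value at least $t_j$ would also win by bidding $t_{j+1}$. At most one buyer can be in the second situation. It therefore has probability $nu_jx$, where $x$ is the probability that a bid of $t_{j+1}$ wins. Computing the probability that the winner has value $t_{j+1}$ in two ways gives $n(u_{j+1}-u_j)x=(1-u_j)^n-(1-u_{j+1})^n$.

(b) First let $F$ have finite support. It is optimal to sell to a buyer of highest positive ironed virtual value, breaking ties by any priority order and charging the lowest winning value in the support \citep{M81,Elk07}. The level sets of the ironed virtual value are blocks of consecutive support points. Unless the optimal revenue is zero, this auction is thus the ladder auction whose values $t_j$ are the lowest points of the positive blocks. Let $G$ be $F$ rounded down to this ladder. By monotonicity, $\ESPREV(m,F)\ge\ESPREV(m,G)\ge\LAD(n,G)=\OPT(n,F)$.

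For general $F$, take a threshold auction with revenue $R$, a number $\delta>0$, and a multiple $H$ of $\delta$. Let $\hat F$ be the law of $\hat v=\min\{\delta\lfloor v/\delta\rfloor,H\}$. For buyers drawn from $\hat F$, replace each $\hat v_i$ by the $\omega_i$-quantile of $F$ conditioned on $\hat v_i$, with independent uniform seeds $\omega_i$, and allocate as the given auction does. The replaced values are i.i.d.\ from $F$. For fixed seeds the allocation is monotone, and the winner's lowest winning value in the support of $\hat F$ is at least $\min\{R,H\}-\delta$. Therefore
\[
\ESPREV(m,F)\ge\ESPREV(m,\hat F)\ge\OPT(n,\hat F)\ge\E\min\{R,H\}-\delta .
\]
Let $H\to\infty$ and $\delta\to0$, and take the supremum over auctions.
\end{proof}

\paragraph{The constant.} For $0<q<q'$ and $s\in\mathbb R$, write $\Delta=q'-q$ and
\[
\Phi(q,q',s)=s+\Delta\Big(\frac{e^s-1}{q}-1\Big)+e^s(1-e^{-\Delta}).
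\]
As a function of $s$, this is an increasing bijection of $\mathbb R$. Rearranging terms,
\begin{equation}\label{eq:phi}
s'\le\Phi(q,q',s)\iff e^{-s}\Big(1+q+q\,\frac{s'-s}{\Delta}\Big)\le1+q\,\frac{1-e^{-\Delta}}{\Delta}.
\end{equation}
Call $\sigma:(0,\infty)\to[0,\infty)$ \emph{admissible} if $\sigma(q')\le\Phi(q,q',\sigma(q))$ whenever $q<q'$, and define
\begin{equation}\label{eq:lambda}
\lambda^*=1+\inf_{\sigma\text{ admissible}}\ \sup_{q>0}\frac{\sigma(q)}{q}.
\end{equation}
To interpret this, consider a price met by $q$ of the $n$ original buyers in expectation. Then $q+\sigma(q)$ is roughly the expected number of survivors of \esp\ who meet that price. Every admissible $\sigma$ satisfies
\begin{equation}\label{eq:log}
\sigma(q)\ge\ln(1+q),
\end{equation}
since otherwise $\Phi(q,q',\sigma(q))\to-\infty$ as $q'\to\infty$.

\begin{lemma}\label{lem:numeric}
$2.1596<\lambda^*\le2.16$.
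\end{lemma}
\begin{proof}
Suppose $\sigma$ is admissible and $\sigma(q)\le(\lambda-1)q$ for all $q$. By~\eqref{eq:log}, $\ln6\le\Phi(q,5,(\lambda-1)q)$ for $q<5$. As $q\to0$, the right side tends to $5(\lambda-2)+1-e^{-5}$. Hence $\lambda^*\ge2+(\ln6-1+e^{-5})/5>2.1596$.

For the upper bound, let $\psi(q)=0.16q+1-e^{-q}$ and $D_h(q)=\psi(q)-\ln(1+hq)$. The sign of $D_h''(q)$ is that of the convex function $e^{q/2}-q-1/h$. We need three facts.
\begin{enumerate}
\item[(i)] \emph{$D_{1.16}\ge0$ on $[0,1.5]$.} The second derivative is positive at $0$ and negative at $1.5$, so the function is first convex and then concave. It vanishes at $0$ together with its derivative, and $D_{1.16}(1.5)>0.008$.
\item[(ii)] \emph{$D_{1.02}\ge0$ on $[1.5,3.5]$.} On this interval $(1+q)(0.16+e^{-q})$ is convex, and it is below $0.96$ at both ends. So $D_{1.02}'(q)\le0.16+e^{-q}-\frac1{1+q}<0$. Also $D_{1.02}(3.5)>0.01$.
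\item[(iii)] \emph{$D_{1.001}\ge0$ on $[3.5,\infty)$.} Here $D_1$ is convex, with $D_1(5)>0.0015$ and $0<D_1'(5)<0.0001$. Its tangent at $5$ shows that $D_1>0.001$ on this interval, and $D_{1.001}\ge D_1-0.001$.
\end{enumerate}
Define
\[
\sigma(q)=\begin{cases}\psi(q),&0<q\le1.5;\\ \ln(1+1.02q),&1.5<q\le3.5;\\ \ln(1+1.001q),&q>3.5.\end{cases}
\]
By (ii) and (iii), $\sigma(q)\le\psi(q)\le1.16q$. It remains to check that $\sigma$ is admissible. If $q\le1.5$, then (i) gives
\[
\Phi(q,q',\sigma(q))\ge\psi(q)+0.16\Delta+e^{-q}(1-e^{-\Delta})=\psi(q')\ge\sigma(q').
\]
If $q>1.5$, write $\sigma(q)=\ln Y$ with $Y=1+hq$ and $h\in\{1.02,1.001\}$. Since $\sigma(q')\le\ln(1+hq')$, it suffices to prove
\begin{equation}\label{eq:self}
\ln(1+h\Delta/Y)\le(h-1)\Delta+Y(1-e^{-\Delta}).
\end{equation}
For $\Delta\le5$ we have $Y(1-e^{-\Delta})\ge0.198\,Y\Delta\ge h\Delta/Y$, because $Y>2.53$. For $\Delta>5$, use $1-e^{-\Delta}>0.99$ and the inequality $\ln y\le\theta+ye^{-\theta-1}$, valid for every real $\theta$. Then \eqref{eq:self} follows from
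\[
he^{-\theta-1}/Y\le h-1\qquad\text{and}\qquad\theta+e^{-\theta-1}\le0.99\,Y.
\]
If $h=1.02$, take $\theta=2.1$ and use $e^{-3.1}<0.046$ and $Y>2.53$. If $h=1.001$, take $\theta=4.42$ and use $e^{-5.42}<0.00443$ and $Y>4.5$.
\end{proof}

The infimum in~\eqref{eq:lambda} has a dual description. A \emph{chain} is a finite sequence $0<q_1<\dots<q_K$. Given a chain, put $c_K=0$ and define $c_{K-1},\dots,c_1$ by $\Phi(q_j,q_{j+1},c_j)=c_{j+1}$. We call $c_1$ the \emph{value} of the chain. Since $\Phi$ is increasing in its last argument, backward induction gives
\begin{equation}\label{eq:compare}
s_K\ge0\ \text{ and }\ s_{j+1}\le\Phi(q_j,q_{j+1},s_j)\text{ for all }j<K\quad\Longrightarrow\quad s_1\ge c_1 .
\end{equation}

\begin{lemma}\label{lem:chain}
Let $\sigma^*(q)$ be the supremum of the values of chains with $q_1=q$. Then $\sigma^*$ is admissible, and $\lambda^*=1+\sup_{q>0}\sigma^*(q)/q$.
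\end{lemma}
\begin{proof}
By~\eqref{eq:compare}, every admissible function is at least $\sigma^*$. In particular $\sigma^*$ is finite, by Lemma~\ref{lem:numeric}. Chains of length one show that $\sigma^*\ge0$. Let $q<q'$, and prepend $q$ to a chain of value $c'$ that starts at $q'$. If the new chain has value $c$, then $c'=\Phi(q,q',c)\le\Phi(q,q',\sigma^*(q))$. Taking the supremum over $c'$ shows that $\sigma^*$ is admissible, so it attains the infimum in~\eqref{eq:lambda}.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $n$ and every ladder $G$, $\ESPREV(\lceil\lambda^*n\rceil+1,G)\ge\LAD(n,G)$.
\end{lemma}
\begin{proof}
Put $q_0=0$, $q_j=nu_j$ and $\Delta_j=q_{j+1}-q_j$. Let $S$ be the least concave nondecreasing function on $[0,\infty)$ with $S(0)=0$ and $S(q_j)\ge\sigma^*(q_j)$ for $1\le j\le K$. It is piecewise linear, and each breakpoint is some $q_l$ with $S(q_l)=\sigma^*(q_l)$. Let $s_j=S(q_j)$, and let $\nu_j$ be the slope of $S$ just to the right of $q_j$. By Lemma~\ref{lem:chain}, $\lambda^*-1\ge\nu_0\ge\dots\ge\nu_K=0$. We claim that for $1\le j\le K$,
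\begin{equation}\label{eq:claim}
e^{-s_j}(1+q_j+q_j\nu_j)\le
\begin{cases}1+q_j(1-e^{-\Delta_j})/\Delta_j,&j<K;\\ 1,&j=K.\end{cases}
\end{equation}
If $\nu_j=0$, the left side is at most $1$ by~\eqref{eq:log}. Otherwise let $q_l$ be the first breakpoint after $q_j$. Then $s_l=\sigma^*(q_l)\le\Phi(q_j,q_l,s_j)$ and $\nu_j=(s_l-s_j)/(q_l-q_j)$. So~\eqref{eq:phi} gives the claim with $q_l-q_j$ in place of $\Delta_j$. This is enough, because $q_l-q_j\ge\Delta_j$ and $(1-e^{-\Delta})/\Delta$ is decreasing.

Let $k=\lceil(\lambda^*-1)n\rceil$, so that there are $n+1+k$ buyers. Give $n+1$ of them the reserve $t_K$. Each of the other $k$ independently gets the reserve $t_l$ with probability $\frac nk(\nu_{l-1}-\nu_l)$, for $1\le l\le K$. These probabilities sum to $\frac nk\nu_0\le1$, and with the remaining probability the reserve is infinite.

Fix $j$, and call a buyer \emph{active} if he survives and has value at least $t_j$. Each of the first $n+1$ buyers is active with probability $u_j$. Each of the other $k$ is active with probability
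\[
b=\frac1k\sum_{l=1}^K(\nu_{l-1}-\nu_l)\min\{q_l,q_j\}=\frac{s_j}{k}\le u_j,
\]
and is active with a reserve below $t_j$ with probability $\frac nk\nu_ju_j=q_j\nu_j/k$. By~\eqref{eq:level}, the revenue is below $t_j$ only if nobody is active, or exactly one buyer is active and his reserve is below $t_j$. The probability $L_j$ that the revenue is below $t_j$ therefore satisfies
\begin{align*}
L_j&\le(1-u_j)^{n+1}(1-b)^k+(n+1)u_j(1-u_j)^n(1-b)^k+q_j\nu_j(1-u_j)^{n+1}(1-b)^{k-1}\\
&\le(1-u_j)^n(1-b)^k(1+q_j+q_j\nu_j)\\
&\le(1-u_j)^n\,e^{-s_j}(1+q_j+q_j\nu_j),
\end{align*}
where the second line uses $1-u_j\le1-b$. By~\eqref{eq:claim}, $L_K\le T_K$. For $j<K$ we have $1-u_{j+1}\le(1-u_j)e^{-\Delta_j/n}$, so
\[
T_j\ge(1-u_j)^n\Big(1+q_j\,\frac{1-e^{-\Delta_j}}{\Delta_j}\Big)\ge L_j .
\]
The expected revenue is thus $\sum_jd_j(1-L_j)\ge\LAD(n,G)$.
\end{proof}

Recall that $m(n)$ is the least $m$ such that $\ESPREV(m,F)\ge\OPT(n,F)$ for all $F$. By Theorem~\ref{thm:three}, $m(n)\le3n$.

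\begin{lemma}\label{lem:lower}
$\liminf_{n\to\infty}m(n)/n\ge\lambda^*$.
\end{lemma}
\begin{proof}
Pass to a sequence of $n$ along which $m(n)/n$ tends to its lower limit $\lambda$. Fix a chain $q_1<\dots<q_K$, and put $\Delta_j=q_{j+1}-q_j$. For $n>q_K$, consider all ladders with quantiles $u_j=q_j/n$. There is one for each positive vector $(d_1,\dots,d_K)$.

On such a ladder we may take all reserves from $\{t_1,\dots,t_K\}$. Indeed, by~\eqref{eq:level}, no revenue is lost by lowering a reserve above $t_1$ to $t_1$, or by raising any other reserve to the nearest $t_l$ at or above it. Describe such a choice for $m(n)$ buyers by a vector $x$, where $nx_l$ buyers have reserve $t_l$. Put $\mu_j=\sum_{l>j}x_l$. By~\eqref{eq:level}, the revenue is below $t_j$ with probability
\[
L_j(x)=\Big(1+\frac{q_j\mu_j}{1-u_j}\Big)\prod_{l=1}^K\big(1-\min\{u_l,u_j\}\big)^{nx_l},
\]
which does not depend on $d$.

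By the definition of $m(n)$, for every positive $d$ one of the finitely many vectors $x$ has $\sum_jd_j(L_j(x)-T_j)\le0$. By continuity this holds for every nonnegative $d$. The minimax theorem then gives a random $x$ such that $\E L_j(x)\le T_j$ for all $j$ at once.

Let $B_j=\sum_lx_l\min\{q_l,q_j\}$, and note that $B_{j+1}-B_j=\Delta_j\mu_j$. As $n\to\infty$, we have $L_j(x)=e^{-B_j}(1+q_j\mu_j)+o(1)$, uniformly over the compact set $\{x\ge0:\sum_lx_l\le3\}$. Taking a weak limit along a subsequence, we obtain a random $x$ with $B_1=\lambda q_1$, $\E e^{-B_K}\le e^{-q_K}$ and
\begin{equation}\label{eq:limit}
\E\Big[e^{-B_j}\Big(1+q_j\,\frac{B_{j+1}-B_j}{\Delta_j}\Big)\Big]\le e^{-q_j}\Big(1+q_j\,\frac{1-e^{-\Delta_j}}{\Delta_j}\Big)\qquad(j<K).
\end{equation}
Define $s_j$ by $\E e^{-B_j}=e^{-q_j-s_j}$, so that $s_1=(\lambda-1)q_1$ and $s_K\ge0$. Jensen's inequality, applied under the measure with density proportional to $e^{-B_j}$, gives
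\[
\frac{\E[e^{-B_j}(B_{j+1}-B_j)]}{\E e^{-B_j}}\ge-\ln\frac{\E e^{-B_{j+1}}}{\E e^{-B_j}}=\Delta_j+s_{j+1}-s_j .
\]
Substituting this into~\eqref{eq:limit} and using~\eqref{eq:phi} yields $s_{j+1}\le\Phi(q_j,q_{j+1},s_j)$. By~\eqref{eq:compare}, $(\lambda-1)q_1$ is at least the value of the chain. The chain was arbitrary, so Lemma~\ref{lem:chain} gives $\lambda\ge\lambda^*$.
\end{proof}

\begin{theorem}\label{thm:iid}
For a single item, every $n$ and every distribution $F$ on $[0,\infty)$,
\[
\ESPREV(\lceil\lambda^*n\rceil+1,F)\ge\OPT(n,F).
\]
Moreover, $m(n)/n\to\lambda^*$, and $2.1596<\lambda^*\le2.16$. In particular, for every large enough $n$ there is an $F$ with $\ESPREV(2n,F)<\OPT(n,F)$.
\end{theorem}
\begin{proof}
The inequality follows from Lemmas~\ref{lem:ladder}(b) and~\ref{lem:upper}. Together with Lemma~\ref{lem:lower} it gives the limit. The bounds on $\lambda^*$ are Lemma~\ref{lem:numeric}.
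\end{proof}

\subsection{No bound on the number of buyers ASP, LSP and SPM need}
An \spm\ makes one take-it-or-leave-it offer to each buyer in turn until the item is sold. The only history it can observe before a sale is a run of rejections, so it is described by a list of prices. One ladder defeats all such lists and all lazy reserves.

\begin{theorem}\label{thm:neither}
For every $m\ge1$ there is a distribution $G$ with finite support such that every \asp, \lsp\ and \spm\ with $m$ i.i.d.\ buyers from $G$ has expected revenue less than $\OPT(2,G)$.
\end{theorem}
\begin{proof}
Let $K=m+2$, let $\eps\to0$, and write $\eta_j=1-u_j$. Take the ladder with
\[
u_1=\eps,\quad d_1=2K/\eps,\qquad\text{and}\qquad\eta_j=\eps^{(m+1)^j},\quad d_j=1/\eta_j\quad(2\le j\le K).
\]
For $n=2$, Lemma~\ref{lem:ladder}(a) gives $1-T_j=u_ju_{j+1}$ for $j<K$, and hence $T_j\le2\eta_j$ for all $j$. Since $t_2=\sum_{j\ge2}d_j$,
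\[
\OPT(2,G)\ge2Ku_2+t_2-2(K-1)=t_2+2-o(1).
\]
We show that each of the auctions in question has a revenue $R$ with $\E R\le t_2+o(1)$, uniformly over its prices.

The revenue exceeds $t_2$ only if some value equals $t_1$, so $\E(R-t_2)^+\le d_1m\eps=2Km$. Suppose that
\begin{equation}\label{eq:miss}
\Pr[R\le t_{j+1}]\ge\eta_{j-1}^m\quad\text{for some }2\le j\le K.
\end{equation}
Then $\E R\le t_2+2Km-\eta_{j-1}^m/\eta_j$. This is less than $t_2$ for small $\eps$, because $\eta_{j-1}^m/\eta_j\to\infty$.

An \spm\ has $m$ prices, so one of the $m+1$ intervals $(t_{j+1},t_j]$ with $2\le j\le K$ contains none of them. With probability $\eta_{j-1}^m$ all values are at most $t_j$, and then $R\le t_{j+1}$. So~\eqref{eq:miss} holds.

Finally consider \lsp, which includes \asp. If every reserve is at most $t_2$, then $R>t_2$ requires two values equal to $t_1$, and $\E R\le t_2+d_1m^2\eps^2=t_2+o(1)$. Otherwise some buyer has a reserve above $t_2$. With probability $(u_2-u_1)\eta_2^{m-1}\ge\eta_2^m$, his value is $t_2$ and all other values are lower, so the item is not sold. Then~\eqref{eq:miss} holds with $j=3$.
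\end{proof}

\end{document}
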